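# A short proof of completeness for a downward refinement operator in $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Iannone, Palmisano and Fanizzi base their approach to concept learning on the completeness of a downward refinement operator $\rho$ for $\mathcal{ALC}$. We prove this theorem by one structural induction with five short cases. The idea is that adding a repeated tautology makes two copies of the current concept, which can then be refined independently. We assume at least one concept name. As in the original proof, role fillers may be refined, and normalization keeps tautologies and repeated disjuncts. Over a finite signature, the argument uses only finitely many atoms. We also show that the companion claim for their upward operator is false as stated, given two concept names and a role, and that the exact dual of $\rho$ is complete.

**Keywords** Refinement operators · Description Logics · Concept learning · Completeness

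## 1 Introduction

### 1.1 The Scenario

A concept learner looks for a description that separates positive from negative examples. It moves between candidates by means of a refinement operator, which makes a description more specific (downward) or more general (upward). A downward operator is *complete* if every concept strictly below a given one can be reached from it, up to equivalence.

Iannone, Palmisano and Fanizzi [2] define a downward operator $\rho$ for $\mathcal{ALC}$, on which they model the specialization step of their system YinYang. Their main theorem is that $\rho$ is complete [2, Prop. 4.5].

### 1.2 Motivations

The proof in [2] first establishes weak completeness, that is, reachability from $\top$. It normalizes the target and uses an induction on role depth, with a second induction inside it for value restrictions. A further argument then passes from $\top$ to an arbitrary starting concept.

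We show directly that *any concept can be conjoined to any other*. For conjunctions this amounts to doing two things in succession, and for role restrictions it amounts to working in the filler. The difficulty is disjunction, because a downward operator has no rule for adding a disjunct. But $\rho$ can make a copy: if $\mathbf t=A\sqcup\neg A$, then $\mathbf t\sqcup\mathbf t$ is one of its atoms, and

$$K\sqcap(\mathbf t\sqcup\mathbf t)\quad\text{normalizes to the disjunction of two copies of a concept equivalent to }K.$$

To conjoin $F\sqcup G$, conjoin $F$ to one copy and $G$ to the other.

Section 2 discusses earlier work. Section 3 fixes the search space, including the conventions on normalization. Section 4 defines the operator and states the results, and Section 5 concludes. The proofs are in the Appendix. The completeness proof consists of Lemma 4.1 and Theorem 4.1 alone and uses no result from the literature.

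## 2 Related work

Badea and Nienhuys-Cheng [1] constructed a complete downward operator for $\mathcal{ALER}$, a language without disjunction. For $\mathcal{ALC}$, the closest work besides [2] is that of Lehmann and Hitzler [3, 5], who prove completeness of a different operator. In outline, they bring the target into a special form and reach it from $\top$ by structural induction, starting each disjunction from a suitable disjunction of basic concepts. They then deduce completeness from weak completeness.

Thus both earlier proofs prepare a disjunction that matches the shape of the target, and both proceed in two stages. Here one fixed atom serves for every disjunction, the target only needs its negations pushed inward, and there is a single stage. The reduction of "reach $E$ from $C$" to "reach $C\sqcap E$ from $C$" is taken from these earlier proofs.

Steps that preserve meaning while making room for later steps are familiar in Inductive Logic Programming. In particular, the duplication of literals in the complete but improper upward operator of van der Laag and Nienhuys-Cheng [6] is a precedent for our copying step. Lehmann and Hitzler [4, 5] showed that $\mathcal{ALC}$ has complete, locally finite operators, although none of them is proper. Corollary 4.1 below adds only that such an operator is contained in $\rho$.

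## 3 The search space

Concepts are built from a nonempty set $N_C$ of primitive concept names and a set $N_R$ of roles, using $\top,\bot,\neg,\sqcap,\sqcup,\exists R.$ and $\forall R.$, with the usual semantics. We write $C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in every interpretation $\mathcal I$. The symbol $\equiv$ denotes mutual subsumption and $\sqsubset$ strict subsumption. Names defined in an acyclic T-box, as in [2], are unfolded beforehand. A *literal* is $P$ or $\neg P$ with $P\in N_C$.

**Definition 3.1 (normal form).** A *normal form* is a disjunction $K_1\sqcup\dots\sqcup K_n$, $n\ge0$, of satisfiable conjunctions. Each $K_i$ consists of literals, existential restrictions, and at most one value restriction per role. All fillers are again normal forms. The empty conjunction is $\top$, the empty disjunction is $\bot$, and order is immaterial.

To *normalize* a concept, push negations inward and then, at every depth:

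- distribute $\sqcap$ over $\sqcup$;
- merge $\forall R.X\sqcap\forall R.Y$ into $\forall R.(X\sqcap Y)$;
- delete unsatisfiable disjuncts.

This preserves equivalence and leaves normal forms unchanged.

Normalization does not collapse tautologies or delete repeated disjuncts. The proof in [2] depends on the same convention, since it starts from a disjunction containing one literal from each disjunct of the target. For the parity of five names, this means sixteen disjuncts drawn from ten literals. Example 4.1 shows that the theorem would be false if tautologies were collapsed.

## 4 Refinement in $\mathcal{ALC}$

The following are Definitions 4.9 and 4.10 of [2], in compact notation.

**Definition 4.1 (atoms).** The *atoms* are generated by

$$\alpha::=P\mid\neg P\mid\exists R.\top\mid\forall R.\alpha\mid\alpha\sqcup\alpha\qquad(P\in N_C,\ R\in N_R).$$

**Definition 4.2 (the operator $\rho$).** Let $C$ be a normal form. The members of $\rho(C)$ are obtained by choosing a disjunct $K$ of $C$, applying one of the following rules, and normalizing.

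- *Remove disjunct.* Delete $K$, if $C$ has another disjunct.
- *Add conjunct.* Replace $K$ by $K\sqcap\alpha$, for an atom $\alpha$.
- *Specialize conjunct.* Replace a conjunct $QR.X$ of $K$, where $Q\in\{\exists,\forall\}$, by $QR.X'$ with $X'\in\rho(X)$.

The choice of $K$ incorporates the rule *Specialize disjunct* of [2]. The last rule is stated as it is used in [2, Example 4.3 and the proof of Prop. 4.4], namely on fillers. Without access to fillers, no existential restriction other than $\exists R.\top$ could be produced. A more liberal reading of the rule only adds steps, so it preserves completeness.

Since $\sqcap$, $\sqcup$, $\exists R.$ and $\forall R.$ are monotone, every member of $\rho(C)$ is subsumed by $C$.

**Definition 4.3 (reachability).** Let $\rho^*(C)$ be the set of concepts obtained from $C$ in zero or more steps. Write $C\rightsquigarrow E$ if some member of $\rho^*(C)$ is equivalent to $E$. The operator is *complete* if $E\sqsubset C$ implies $C\rightsquigarrow E$. It is *weakly complete* if $\top\rightsquigarrow E$ for every $E$.

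We first record that a chain of steps can be run inside a larger concept.

**Lemma 4.1 (locality).**

(a) *If $C_1\rightsquigarrow E_1$ and $C_2\rightsquigarrow E_2$, then $C_1\sqcup C_2\rightsquigarrow E_1\sqcup E_2$.*

(b) *If $L\sqcap QR.X$ is a conjunction in normal form and $X\rightsquigarrow E$, then $L\sqcap QR.X\rightsquigarrow L\sqcap QR.E$.*

**Proof:** see Appendix. □

Fix $A\in N_C$ and put $\mathbf t=A\sqcup\neg A$. Call the atoms $P$, $\neg P$, $\exists R.\top$, $\forall R.\mathbf t$ and $\mathbf t\sqcup\mathbf t$ *basic*.

**Theorem 4.1 (completeness of $\rho$).** *For every normal form $C$ and every concept $E$, we have $C\rightsquigarrow C\sqcap E$, by a chain that adds only basic atoms. In particular, $\rho$ is complete and weakly complete.*

**Proof:** see Appendix. □

**Corollary 4.1 (local finiteness).** *If $N_C$ and $N_R$ are finite, the restriction of $\rho$ to basic atoms is complete and gives each concept finitely many refinements.*

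**Proof:** There are $2|N_C|+2|N_R|+1$ basic atoms, and a concept has finitely many places at which a rule can be applied. □

Passing through a tautology cannot be avoided.

**Example 4.1 (tautologies are necessary).** Let $D=\forall R.A\sqcup\exists R.A$, so that $D\sqsubset\top$. A chain from $\top$ to an equivalent of $D$ must begin by adding an atom $\alpha\sqsupseteq D$. We claim that $\alpha\equiv\top$.

Otherwise, take an element $x$ outside $\alpha$. After replacing $x$ by a fresh copy, we may assume that no role edge enters it. As $x$ is outside $\forall R.A$, it has an $R$-successor. Give it a further $R$-successor, in $A$. Every disjunct of $\alpha$ remains false at $x$, but $x$ now belongs to $D$, a contradiction.

Weak completeness also holds with the target reached exactly, rather than up to equivalence. This supplement is independent of Theorem 4.1.

**Proposition 4.1 (exact weak completeness).** *Let $C$ be a normal form in which $\top$ occurs only as the whole concept or as a whole existential filler. Then $C\in\rho^*(\top)$.*

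**Proof:** see Appendix. □

Every concept has such a normal form, obtained with the simplifications $\top\sqcup X\equiv\top$ and $\forall R.\top\equiv\top$.

We finally consider the upward operator $\delta$ of [2, Def. 4.11]. Its atoms are those of Definition 4.1 with $\sqcap$ in place of $\sqcup$. It may add to $C$ a disjunct $\alpha$ that is an atom with $\alpha\not\sqsubseteq C$, drop a conjunct, or apply these rules to a part of $C$. Propositions 4.6 and 4.7 of [2] assert, with sketched proofs, that $\delta$ is weakly complete and complete. These two assertions are false.

**Proposition 4.2 (incompleteness of $\delta$).** *Let $A,B$ be distinct concept names, let $R$ be a role, and put*

$$Y=\forall R.(A\sqcup B)\sqcap\exists R.\neg A\sqcap\exists R.\neg B.$$

*Then $\bot\sqsubset Y$ and $A\sqsubset A\sqcup Y$. However, no $\delta$-chain leads from $\bot$ to an equivalent of $Y$, or from $A$ to an equivalent of $A\sqcup Y$.*

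**Proof:** see Appendix. □

The proof uses only that the atoms contain no disjunction and have negation only on names. It therefore also applies when $\exists$ and $\forall$ are interchanged in the atoms, as the sketch in [2] suggests.

A complete upward operator is obtained by dualizing everything, including the normal form. On negations of normal forms, with negation pushed inward, define $\delta'(\neg C)=\{\neg D\mid D\in\rho(C)\}$. This operator adds disjuncts without a side condition.

**Corollary 4.2 (completeness of the dual).** *If $\neg C\sqsubseteq E$, where $C$ is a normal form, then a $\delta'$-chain leads from $\neg C$ to an equivalent of $E$.*

**Proof:** We have $\neg E\sqsubseteq C$, so $C\rightsquigarrow\neg E$ by Theorem 4.1. Negate every member of the chain. □

## 5 Conclusion

The operator $\rho$ is complete because it can add a literal, work inside a role restriction, and copy a disjunct. These three abilities let a single induction follow the syntax of the target, and over a finite signature they need only finitely many atoms. The upward operator of [2] is incomplete, whereas the exact dual of $\rho$ is complete.

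## Appendix: Proofs

**Lemma 4.1.** *Chains can be run inside a disjunction and inside a filler.*

**Proof:** (a) A step changes one disjunct and leaves the others alone. Run the first chain and then the second.

(b) Run the chain from $X$ in the filler, using *Specialize conjunct*. Each resulting conjunction $L\sqcap QR.X'$ is already in normal form, unless it is unsatisfiable. In that case it normalizes to $\bot$ and we stop: since $E\sqsubseteq X'$, we also have $L\sqcap QR.E\equiv\bot$. □

**Theorem 4.1.** *$C\rightsquigarrow C\sqcap E$ for every normal form $C$ and every concept $E$, using only basic atoms.*

**Proof:** Push the negations in $E$ inward, and write $\top$ as $A\sqcup\neg A$ and $\bot$ as $A\sqcap\neg A$. We use structural induction on $E$, for all $C$ simultaneously. The case $C=\bot$ is trivial. By Lemma 4.1(a) and distributivity, it suffices to treat a single disjunct $K$ of $C$.

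1. *$E$ is a literal.* Add it.

2. *$E=F\sqcap G$.* By induction, $K$ reaches some $C'\equiv K\sqcap F$, and $C'\rightsquigarrow C'\sqcap G\equiv K\sqcap E$.

3. *$E=F\sqcup G$.* Add $\mathbf t\sqcup\mathbf t$. The result is $C'\sqcup C'$, where $C'\equiv K$ is the normalization of $K\sqcap\mathbf t$. By induction and Lemma 4.1(a),
$$C'\sqcup C'\rightsquigarrow(C'\sqcap F)\sqcup(C'\sqcap G)\equiv K\sqcap E.$$

4. *$E=\exists R.F$.* Add $\exists R.\top$. If the result is $\bot$, then $K\sqcap E\equiv\bot$ and we are done. Otherwise, $\top\rightsquigarrow F$ by induction, so $K\sqcap\exists R.\top\rightsquigarrow K\sqcap E$ by Lemma 4.1(b).

5. *$E=\forall R.F$.* If $K$ has no value restriction on $R$, add the tautology $\forall R.\mathbf t$. Either way, we have a normal form $L\sqcap\forall R.V\equiv K$. By induction $V\rightsquigarrow V\sqcap F$, so Lemma 4.1(b) gives
$$L\sqcap\forall R.V\rightsquigarrow L\sqcap\forall R.(V\sqcap F)\equiv K\sqcap E.$$

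Only basic atoms were added. If $E\sqsubseteq C$, then $C\sqcap E\equiv E$, which gives completeness. Taking $C=\top$ gives weak completeness. □

**Proposition 4.1.** *A normal form $C$ with $\top$ only as the whole concept or as a whole existential filler belongs to $\rho^*(\top)$.*

**Proof:** Use induction on the number of occurrences of concept names and roles, counting each $\bot$ as two occurrences. If $C$ is $\top$ or an atom, at most one step is needed.

Otherwise, choose a smallest subdescription that is neither $\top$ nor an atom. It is a conjunction of at least two atoms, or $\exists R.\alpha$ with $\alpha$ an atom, or $\bot$. Respectively, delete one conjunct, replace $\alpha$ by $\top$, or replace $\bot$ by $A$.

Each change is a generalization, so all disjuncts stay satisfiable. The result is thus a smaller normal form of the same kind, and it belongs to $\rho^*(\top)$ by induction. One application of *Add conjunct* at that place restores $C$: add the deleted conjunct, $\alpha$, or $\neg A$, respectively. □

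**Proposition 4.2.** *Up to equivalence, $\delta$ reaches neither $Y$ from $\bot$ nor $A\sqcup Y$ from $A$.*

**Proof:** An element with exactly two $R$-successors, one in $A\sqcap\neg B$ and one in $B\sqcap\neg A$, belongs to $Y$, whether or not it belongs to $A$. Hence both subsumptions are strict.

Let $C$ be $\bot$ or $A$, and suppose that a chain leads from $C$ to an equivalent of $C\sqcup Y$. As $C$ has no proper parts, the first step gives an equivalent of $\top$ or of $C\sqcup\alpha$, for an atom $\alpha\not\sqsubseteq C$. The result must be subsumed by $C\sqcup Y$, which excludes $\top$. So $H=\alpha\sqcap\neg C$ is a satisfiable concept without disjunction, and $H\sqsubseteq Y$.

Take an element $x$ of $H$. As in Example 4.1, we may assume that no role edge enters it. Since $x$ belongs to $Y$, it has $R$-successors $y$ outside $A$ and $z$ outside $B$. Give $x$ a new $R$-successor $y'$, with the same outgoing edges and concept names as $y$, except that $y'$ is outside $B$. No old element other than $x$ changes its membership in any concept.

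Let $\forall R.W$ be a conjunct of $H$. The filler $W$ is a conjunction of literals and role restrictions, and it holds at $y$ and $z$. Because it holds at $z$, the name $B$ is not among its conjuncts. Because it holds at $y$, it then holds at $y'$. Thus $\forall R.W$ remains true at $x$, as do all other conjuncts of $H$.

So $x$ is still in $H$. But $y'$ is outside $A\sqcup B$, so $x$ is outside $Y$, contradicting $H\sqsubseteq Y$. □
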